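# The Price of Masking in Parallel Submodular Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balkanski and Singer [BS20] force submodular minimization to be sequential by hiding a partition of the ground set in which each part *masks* the later ones. Each round of delay uses up one part, and that part must be large enough to withstand all $Q$ queries of the round. We ask whether these two costs can be avoided. How many rounds can a function with $R$ hidden parts on $n$ elements force?

We show that the answer is $\min\{R,\,n/\log Q\}$, up to polylogarithmic factors in $n$. For $R=O(\log n)$ we prove that $R$ rounds of polynomially many queries suffice, so the functions of [BS20] are within two rounds of the hardest with as many parts.

Our main result is a randomized algorithm that exactly minimizes *any* real-valued submodular function in $O(n\log^6 n/\log Q)$ rounds of $Q$ queries. The query complexity of $r$-round submodular minimization is therefore $2^{\tilde\Theta(n/r)}$. To our knowledge, the best previous bound was $O(n\log n)$ rounds, even with $2^{n/2}$ queries per round.

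# 1 Introduction

A submodular function $f:2^N\to\mathbb R$ on $n$ elements can be minimized in one round of $2^n$ value queries, or in $O(n\log n)$ rounds of $n+1$ queries [Jia22]. Balkanski and Singer [BS20] gave the first superconstant lower bound on the number of rounds of polynomially many queries.

Their functions depend only on the sizes $|S\cap P_i|$, for a hidden partition of $N$ into parts $P_i$. In round $i$, the part $P_i$ masks all later parts, and the algorithm learns nothing beyond $P_i$. The construction pays for this in two ways. A part that has been learned masks nothing, so every round needs a new part. Also, the mask rests on a concentration bound, so a part needs at least about $\log Q$ elements to withstand $Q$ queries.

Neither cost is obviously necessary. A function might reuse its parts, or its elements, at many scales of value, as hard convex functions reuse their coordinates at every scale of accuracy. We show that such reuse gains at most a polylogarithmic factor.

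## 1.1 Close relatives: later masks and cutting planes

Chakrabarty, Chen and Khanna [CCK21] named the functions above *partition submodular* and used them to force $\tilde\Omega((n/\log Q)^{1/3})$ rounds. Chakrabarty, Graur, Jiang and Sidford [CGJS22] then gave a layered construction that forces $\Omega(n/\log Q)$ rounds. Both constructions pay the same two costs.

On the algorithmic side, Jiang's cutting plane method [Jia22] has the best round bound we know that is independent of the range of $f$. Extra queries can be spent on enumerating the choices for about $\log Q$ elements, but for $Q\le 2^{n/2}$ this changes only the constant. We know of no earlier upper bound in terms of the number of hidden parts.

## 1.2 Main result: both costs are necessary

Say that $f$ *has $R$ parts* if there is a partition $P_1,\dots,P_R$ of $N$, with empty parts allowed, such that $f(S)$ depends only on the numbers $|S\cap P_i|$. The algorithm knows neither the partition nor the dependence. Let $\mathrm{Ad}(n,R,Q)$ be the least number of rounds of $Q$ queries in which a randomized algorithm minimizes every such submodular function with probability at least $2/3$.

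**Theorem 1.** *For $1\le R\le n$ and $n^{10}\le Q\le 2^n$,*
$$\Omega\Big(\min\Big\{R,\ \frac n{\log Q}\Big\}\Big)\le \mathrm{Ad}(n,R,Q)\le O\Big(\min\Big\{R\log n,\ \frac{n\log^6n}{\log Q}\Big\}\Big).$$
*Moreover, $\mathrm{Ad}(n,R,Q)\le R$ if $Q\ge 2^Rn^{10}$.*

The upper bounds are our contribution. The lower bound is the construction of [CGJS22] with its parameters left free.

Every function has $n$ parts, so Theorem 1 determines the tradeoff between rounds and queries for general submodular minimization, up to polylogarithmic factors. For example, quasi-polynomially many queries give $o(n)$ rounds, and with $2^{\sqrt n}$ queries the answer is $\tilde\Theta(\sqrt n)$ rounds.

The theorem counts only queries and rounds, and computation between rounds is unrestricted. For general functions it improves on [Jia22] once $\log Q\gg\log^5n$. It does not close the logarithmic gap at polynomial $Q$.

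## 1.3 Organization of the paper

Sections 1.4–1.6 contain related work, preliminaries and an overview. Section 2 bounds the number of rounds by the number of parts. Section 3 gives the general algorithm and completes the proof of Theorem 1.

## 1.4 Further related work

For integer-valued functions bounded by $M$, [CGJS23] achieves two rounds with $n^{O(M)}$ queries, and $\tilde O(n^{1/3}M^{2/3})$ rounds with $\mathrm{poly}(n,M)$ queries. Ene and Nguyen [EN26] recently obtained $O(n^2\log n)$ queries in strongly polynomial time, using $O(n\log n)$ successive separation calls.

Several of our ingredients come from earlier work. Learning and contracting implications between elements is standard in strongly polynomial algorithms [IFF01, LSW15]. So is extending a function from a lattice of sets [Sch00]. Lemma 7 is a parallel, approximate relative of the procedure in [BCT85] for finding the partial order of tight sets. Cutting order polytopes by comparisons follows [KL91]. Reweighting one batch of samples to evaluate many distributions was used for parallel convex optimization in [CJJ+23].

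## 1.5 Preliminaries

We assume throughout that $n$ is sufficiently large, and write $f^*=\min_Sf(S)$.

**Submodularity.** The Lovász extension is $\hat f(x)=\mathbb E_u f(\{i:x_i>u\})$, where $x\in[0,1]^N$ and $u$ is uniform in $(0,1)$. It is convex [Lov83], has minimum $f^*$, and can be evaluated with $n+1$ parallel queries. For an ordered partition $A_1,\dots,A_k$ of $N$ with prefixes $U_j=A_1\cup\dots\cup A_j$, diminishing returns gives
$$f(S)\ge f(\emptyset)+\sum_j\big[f(U_{j-1}\cup(S\cap A_j))-f(U_{j-1})\big].\tag{1}$$

**Cited results.** We use the following three facts.

**Fact 1** ([Jia22]). *Let $z^*\in\{0,\dots,n\}^R$ be unknown, with $R\le n$. Suppose an oracle, given $z\in\mathbb R^R$, either reports $z=z^*$ or returns $c$ with $c\cdot z^*<c\cdot z$. With unrestricted computation, a deterministic procedure finds $z^*$ in $O(R\log n)$ calls.*

**Fact 2** ([McC97]). *Let two compactly supported distributions on $\mathbb R^D$ have densities at most $\Lambda_0$ and $\Lambda_1$. Let $(X,Y)$ be their optimal coupling for quadratic cost. For every $\eta\in[0,1]$, the point $(1-\eta)X+\eta Y$ has density at most $\Lambda_0^{1-\eta}\Lambda_1^\eta$.*

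**Fact 3** ([LV07, Section 5]). *Let $Y$ be a nonconstant affine function of a uniform point in a convex body, with standard deviation $\sigma$. Then $\Pr[Y\ge\mathbb EY]\ge1/e$, the density of $Y$ is at most $1/\sigma$, and $\Pr[|Y-\mathbb EY|>s\sigma]\le e^{1-s}$ for all $s>0$.*

## 1.6 Technical overview

The bound in terms of parts comes from a one-round test. Given a set of elements that have not yet been told apart, the test either splits it along hidden parts or shows that it may be treated as one element.

For the general bound, let $t\approx\log Q$. We collect implications of the form "every minimizer containing $i$ contains $j$", and keep only those that shrink an associated polytope by a constant factor. At most $\tilde O(n)$ are ever kept. Each takes $O(\log n)$ bits to name, so we can work ahead on all possibilities for the next $t/\log n$ of them.

The difficulty is that finding even one implication may take many rounds. We show that the time needed is proportional to the loss of log-volume that will follow. The tool is Lemma 3. Suppose a convex function is nearly minimal on one of $e^b$ known bodies, each of relative volume at least $e^{-b}$. Then it can be nearly minimized in $\tilde O(1+b/t)$ rounds, in any dimension.

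To prove this, we transport our current distribution toward all candidate bodies at once, stopping just when one batch of samples no longer covers all the moves. If few moves improve the objective, we discard most candidates. If many do, their mixture improves the objective and has maximum density smaller by a factor of about $e^t$. Neither outcome can occur often.

# 2 Warm-up: One Round per Part

## 2.1 Splitting a class

We maintain a partition of $N$ into *classes*, each a union of hidden parts. Initially $N$ is the only class.

**Lemma 1.** *Let $A$ be a class and $U\subseteq N\setminus A$. There is a one-round test with $O(n^8)$ queries that either splits $A$ into two nonempty unions of parts or declares that*
$$f(U\cup X)-f(U)\ge\frac{|X|}{|A|}\big(f(U\cup A)-f(U)\big)\quad\text{for all }X\subseteq A.\tag{2}$$
*The probability of a false declaration is at most $n^2e^{-n^2/2}$.*

*Proof.* The *profile* of an ordering $\pi$ of $A$ is the sequence of values $f(U\cup Y)$ over its prefixes $Y$. Sample $n^5$ uniform orderings. Query their profiles, and their profiles after each transposition of two elements. Join $a$ and $a'$ if transposing them never changes the profile. Elements of the same part are always joined. If the graph is disconnected, split off a component. Otherwise declare (2).

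For a permutation $\sigma$ of $A$, let $e(\sigma)$ be the probability that applying $\sigma$ changes the profile of a uniform ordering. Then $e(\sigma\sigma')\le e(\sigma)+e(\sigma')$. Except with probability $n^2e^{-n^2/2}$, every joined transposition has $e\le1/(2n^3)$.

Suppose this holds and the graph is connected. Every permutation is a product of at most $n^2$ transpositions along a spanning tree, so $e(\sigma)\le1/(2n)$ for all $\sigma$. Thus two independent orderings have different profiles with probability at most $1/(2n)$, and some profile has probability at least $1-1/(2n)$. By a union bound, some ordering has this profile in all its cyclic rotations. Apply (1) to $X\mapsto f(U\cup X)$, with singleton blocks, for each rotation. The average of these inequalities is (2). □

## 2.2 The analysis

**Theorem 2.** *With high probability, a submodular function with $R$ parts can be minimized*

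*(a) in $R$ rounds of $2^Rn^{10}$ queries, and*

*(b) in $O(R\log n)$ rounds of $n^{10}$ queries.*

*Proof.* By a union bound we may assume that no declaration is false. At most $R-1$ rounds contain a split.

Suppose the classes are ordered as $A_1,\dots,A_k$ and (2) holds for every pair $(U_{j-1},A_j)$. Let $w$ equal $(f(U_j)-f(U_{j-1}))/|A_j|$ on $A_j$. Let $x\in[0,1]^N$ be constant on classes and nonincreasing in this order. By (1) and the definition of $\hat f$,
$$f(S)\ge f(\emptyset)+w\cdot\mathbf 1_S\ \text{ for all }S,\qquad f(\emptyset)+w\cdot x=\hat f(x)\ge\min_jf(U_j).\tag{3}$$
Fix a minimizer $S^*$.

(a) In each round, query every union of classes $U$ and test it with every class outside it. Stop at the first round without a split. Let $x$ be obtained by averaging $\mathbf 1_{S^*}$ over each class, and order the classes by $x$. Then $w\cdot x=w\cdot\mathbf 1_{S^*}$, so by (3) some union of classes is optimal.

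(b) Keep a list $B_1=N,B_2,\dots$, appending one of the two pieces at each split. The vectors $\mathbf 1_{B_l}$ form a basis of the vectors that are constant on classes. Run the procedure of Fact 1. On a call $z$, let $x$ be the vector that is constant on classes and has $\mathbf 1_{B_l}\cdot x=z_l$ for all listed $l$.

If $x\notin[0,1]^N$, choose $w=\pm\mathbf 1_A$ for an offending class $A$, so that $w\cdot\mathbf 1_{S^*}<w\cdot x$. Otherwise order the classes by $x$, query the prefixes, and test the pairs $(U_{j-1},A_j)$. After a split, process the same $z$ again. Without a split, (3) gives $w\cdot\mathbf 1_{S^*}<w\cdot x$ unless a prefix is optimal. Write $w=\sum_lc_l\mathbf 1_{B_l}$ and return $c$, padded with zeros.

Stop the procedure if it fails or exceeds its call bound. If it produces an output, process that as one more call. Finally return the best prefix seen.

Suppose no prefix was optimal. Using the final list, set $z_l^*=|S^*\cap B_l|$, padded with zeros. Every answer satisfied $c\cdot z^*<c\cdot z$, so the procedure output $z^*$. The last call then gave $c\cdot z^*<c\cdot z^*$, a contradiction. □

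The functions of [BS20] have $k=\Theta(\log n/\log\log n)$ parts, counting the dummy part, and require at least $k-2$ rounds. By Theorem 2(a), no function with $k$ parts requires more than $k$.

## 2.3 The lower bound

**Lemma 2** (after [CGJS22]). *For $Q\ge n$, $\mathrm{Ad}(n,R,Q)=\Omega(\min\{R,n/\log Q\})$.*

*Proof.* Let $q=\lceil\log_2(10nQ)\rceil$ and $k=\lfloor\min\{(R-1)/2,\,n/(2q)\}\rfloor$. One round is always needed, so assume $k\ge1$. Partition $2qk$ fixed elements uniformly into $q$-sets $X_1,Y_1,\dots,X_k,Y_k$. Say that $S$ *matches layer $j$* if $S\cap(X_j\cup Y_j)=X_j$.

The submodular function of [CGJS22, Section 3] depends only on the intersection sizes with these sets. Its minimizers match every layer. If $S$ does not match layer $j$, its value is determined by $S$ and the first $j$ layers.

Take a deterministic $(k-1)$-round algorithm and regard its output as a query in round $k$. Modify the oracle to answer $0$ when a round-$j$ query matches layer $j$. The round-$j$ queries then depend only on earlier layers, so each matches layer $j$ with probability at most $\binom{2q}q^{-1}\le2^{-q}$. With probability at least $9/10$ this never happens. In that case the modified and true runs agree, and the output is wrong. Yao's principle completes the proof. □

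# 3 Main Result

Section 3.1 proves the convex optimization lemma. Section 3.2 extracts implications from a chain of nearly optimal sets, and Section 3.3 introduces the polytope that measures progress. Section 3.4 combines them into one phase of the algorithm, and Section 3.5 runs many phases at once.

## 3.1 Eliminating or mixing

**Lemma 3.** *Let $\ell$ be a sufficiently large integer, $\delta=1/\ell$, $t\ge3\ln\ell$ and $1\le b\le\ell^{1/4}$. Let $\mu$ be the uniform distribution on a convex body $K$. Let $\mathcal C$ be a known nonempty family of at most $e^b$ convex bodies $C\subseteq K$, each with $\mu(C)\ge e^{-b}$. Let $F$ be continuous and convex on $K$, with values in a known interval of length $H$.*

*In $O((1+b/t)\log\ell)$ rounds of $e^{O(t)}$ evaluations of $F$, one can find a random point $x\in K$ with these properties.*

*(a) $\Pr[x\in A]\le e^{b+3t}\mu(A)$ for every measurable $A$.*

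*(b) If the average of $F$ over some $C^*\in\mathcal C$ is at most $\min F+\delta H$, then $F(x)\le\min F+\sqrt\delta H$ with probability at least $1-\delta$.*

*Proof.* Rescale $F$ to take values in $[0,1]$. In parallel, make one run for each $v\in\{0,\delta,\dots,1\}$, with $G=F-v$. All densities are relative to $\mu$.

A run maintains the surviving family $\mathcal C$, a probability density $p$, a number $\Lambda$ with $p\le\Lambda$, and a number $u\le1$ intended to bound $\mathbb E_pG$. Initially $p\equiv1$ and $\Lambda=u=1$.

**One round.** Put $\eta_\tau=\tau/(2\ell)$ and $\Lambda_\tau=\Lambda^{1-\eta_\tau}e^{b\eta_\tau}$ for $0\le\tau\le\ell$. For each $C\in\mathcal C$, couple $X\sim p$ with a uniform $Y\in C$ as in Fact 2. The point $X_\tau=(1-\eta_\tau)X+\eta_\tau Y$ lies in $K$ and has a density $p_{C,\tau}\le\Lambda_\tau$. Let $\rho_\tau$ be the average of $p_{C,\tau}$ over $C\in\mathcal C$.

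Let $\sigma_C$ be the first $\tau\in\{1,\dots,\ell-1\}$ with
$$\rho_\tau(X_\tau)\le e^{-3t}\Lambda_\tau,\tag{4}$$
or $\ell$ if there is none. Call $(C,\tau)$ *frequent* if $\Pr[\sigma_C=\tau]\ge\ell^{-2}$. For a frequent pair, let $q_{C,\tau}$ and $q^-_{C,\tau}$ be the densities of $X_\tau$ and $X_{\tau-1}$ conditioned on $\sigma_C=\tau$. None of this requires queries.

We claim that
$$q^-_{C,\tau}\le\ell^2e^{3t}\rho_{\tau-1}.\tag{5}$$
For $\tau=1$ this holds because $\rho_0=p$. For $\tau>1$, the density $q^-_{C,\tau}$ is at most $\ell^2\Lambda_{\tau-1}$ and is supported where (4) fails at time $\tau-1$. This proves (5).

Evaluate $F$ at $\lceil e^{13t}\rceil$ independent samples from each $\rho_{\tau-1}$. Estimate the mean of $G$ under $q^-_{C,\tau}$ by the sample average of $Gq^-_{C,\tau}/\rho_{\tau-1}$. By (5), each term has absolute value at most $e^{4t}$. By Hoeffding's inequality, the error exceeds $\delta$ with probability at most $2\exp(-e^{3t}/2)$.

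A frequent pair *passes* if its estimate is at most $(1-\eta_{\tau-1})u+5\delta$. Apply the first of the following rules that is available.

1. *Jump.* If some $(C,\tau)$ with $\tau=\ell$ passes, set $p\leftarrow q_{C,\ell}$ and $\Lambda\leftarrow e^t\Lambda_\ell$.
2. *Eliminate.* If at most $e^{-t}|\mathcal C|$ bodies occur in passing pairs, discard all the others.
3. *Mix.* Otherwise some $\tau<\ell$ passes with at least $e^{-t}|\mathcal C|/\ell$ bodies. Let $p$ be the average of their densities $q_{C,\tau}$, and set $\Lambda\leftarrow e^{-t}\Lambda_\tau$.

After a jump or a mix, set $u\leftarrow\min\{1,(1-\eta_\tau)u+8\delta\}$ and call $\eta_\tau$ the *step*. The run ends when the steps sum to at least $\ln\ell$ or $\mathcal C$ is empty. It then draws $\ell$ samples from $p$. The output is the sample with the least value of $F$ over all runs.

**Densities and rounds.** A jump preserves $p\le\Lambda$ because $q_{C,\ell}\le\ell^2\Lambda_\ell$. After a mix, $p\le\ell^3e^t\rho_\tau$, and $p$ is supported where (4) holds. Hence $p\le\ell^3e^{-2t}\Lambda_\tau\le e^{-t}\Lambda_\tau$.

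A step $\eta$ replaces $\ln\Lambda$ by $(1-\eta)\ln\Lambda+\eta b\pm t$, and the plus sign occurs only with $\eta=1/2$. So $\ln\Lambda\le b+2t$ throughout. A union bound over the $\ell(\ell+1)\le e^t$ final samples proves (a).

The steps sum to at most $\ln\ell+1$, so there are $O(\log\ell)$ jumps. There are at most $1+b/t$ eliminations. Since $p$ is a probability density, $\Lambda\ge1$ at all times. Therefore
$$0\le\ln\Lambda\le b(\ln\ell+1)+t\,(\#\text{jumps}-\#\text{mixes}).$$
Thus every run has at most $r=O((1+b/t)\log\ell)$ rounds.

**Accuracy.** Consider the run with $v\le\min F<v+\delta$. Here $0\le G\le1$, and $G$ has average at most $2\delta$ on $C^*$. With probability at least $1-\delta/2$, all of its at most $r\ell e^b$ estimates are accurate. Given this, we show by induction that $C^*$ survives and $\mathbb E_pG\le u$.

For $C^*$, convexity and $\eta_{\tau-1}\le1/2$ give
$$G(X_{\tau-1})\le(1-\eta_{\tau-1})\big(G(X)+G(Y)\big).$$
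The frequent times have total probability at least $1-\delta$. So one of them satisfies
$$\mathbb E[G(X)+G(Y)\mid\sigma_{C^*}=\tau]\le\frac{u+2\delta}{1-\delta}\le u+4\delta.$$
This pair passes, and so $C^*$ is not eliminated.

For any body, $X_\tau$ is a convex combination of $X_{\tau-1}$ and $Y$ with weight at most $\delta$ on $Y$. Hence $G(X_\tau)\le G(X_{\tau-1})+\delta$. For every passing pair, the mean of $G$ under $q_{C,\tau}$ is therefore at most
$$(1-\eta_{\tau-1})u+7\delta\le(1-\eta_\tau)u+8\delta.$$
This completes the induction.

At the end, $u\le\delta+8r\delta\le\sqrt\delta/2$, since $r=O(\ell^{1/4}\log\ell)$. By Markov's inequality, some final sample has $G\le\sqrt\delta$, except with probability $2^{-\ell}\le\delta/2$. This proves (b). □

We now fix the parameters
$$L=\log^2n,\qquad \alpha=5(n+2)^{\lceil\log_2(n+2)\rceil},\qquad\delta=\alpha^{-12},\qquad\theta=\delta^2,$$
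and assume $t\ge3\ln(1/\delta)$. Then $\ln\alpha=\Theta(L)$, and $\alpha$ exceeds any fixed polynomial in $n$.

**Corollary 4.** *Let $g$ be submodular on $k\le n$ elements, with values in a known interval of length $H$. With probability at least $1-\delta$, a set of value at most $g^*+\sqrt\delta H$ can be found in $O(L(1+kL/t))$ rounds of $e^{O(t)}$ queries.*

*Proof.* The case $k=0$ is trivial. Otherwise apply Lemma 3 to $\hat g$ on $[0,1]^k$, with the $2^k$ corner cubes of side $\delta/2$ and $b=k\ln(2/\delta)$. On the cube at a minimizer, $\hat g\le g^*+\delta H$. Return the best level set of the output. □

## 3.2 From chains to implications

Let $g$ be submodular on a ground set $V$ with $|V|\le n$. Let $\bar V=V\cup\{\top,\bot\}$, and regard every subset of $V$ as containing $\top$ and omitting $\bot$. Only such *proper* sets are arguments of $g$. For vectors, put $x_\top=1$ and $x_\bot=0$.

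The *gap* of $S$ is $g(S)-g^*$. By submodularity, the gap of a union or intersection is at most the sum of the gaps.

An *arc* is an ordered pair $(i,j)$ of distinct elements of $\bar V$. A set *violates* it if the set contains $i$ but not $j$. The *strength* of an arc is the least gap of a proper set violating it, or $\infty$ if there is none. An arc is *valid* if its strength is positive, that is, if no minimizer violates it.

**Lemma 5.** *If every arc violated by $S$ has strength at most $\lambda$, then $S$ has gap at most $n^2\lambda$.*

*Proof.* Let $T_{ij}$ attain the strength of $(i,j)$. Then $S=\bigcup_{i\in S}\bigcap_{j\in\bar V\setminus S}T_{ij}$, and this expression involves at most $(n+2)^2/4\le n^2$ sets. □

A *chain* is a sequence of proper sets $U_1\subsetneq\dots\subsetneq U_k$ with $k\ge1$. Put formally $U_0=\emptyset$ and $U_{k+1}=\bar V$. For $0\le j\le k$, the $j$th *block* is $U_{j+1}\setminus U_j$. The $j$th *interval* consists of the proper sets between $U_j$ and $U_{j+1}$, and $g_j$ denotes the minimum of $g$ on it. The next lemma lets us judge a chain without knowing $g^*$.

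**Lemma 6.** *Let $\Delta$ be the largest gap of $U_1,\dots,U_k$, and let*
$$\Gamma=\max_{1\le j\le k}g(U_j)+\sum_{j=1}^kg(U_j)-\sum_{j=0}^kg_j.$$
*Then $\Delta\le\Gamma\le(n+2)\Delta$.*

*Proof.* The upper bound follows from $g_j\ge g^*$ and $k\le n+1$. For a minimizer $S$ and $1\le j\le k$, submodularity gives $g(S\cap U_{j+1})+g(U_j)\ge g_j+g(S\cap U_j)$. Summing, and using $g(S\cap U_1)\ge g_0$, gives $g^*+\sum_jg(U_j)\ge\sum_jg_j$. This is the lower bound. □

**Lemma 7.** *Suppose we are given $\gamma>0$ and a chain whose sets have gap at most $\gamma$. Suppose that for each arc inside a block we are also given a set minimizing $g$, to within $\gamma$, among the sets of that block's interval that violate the arc, if any exist. In $O(\log n)$ rounds of $O(n^2)$ queries we can find a set $Z$ of arcs such that*

*(a) no set of gap at most $\gamma$ violates an arc of $Z$, and*

*(b) every arc outside $Z$ has strength at most $\alpha\gamma$.*

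*Proof.* Call a set *good* if its gap is at most $\gamma$. We *resolve an arc with factor $\beta$* either by showing that no good set violates it, and putting it in $Z$, or by finding a violating *witness* of gap at most $\beta\gamma$. Recall that $g^*\le g(U_1)\le g^*+\gamma$.

If a good set $T$ violates an arc inside block $j$, then so does $(T\cup U_j)\cap U_{j+1}$, which has gap at most $3\gamma$. So we take the given set as a witness if it exists and has value at most $g(U_1)+4\gamma$. Otherwise we put the arc in $Z$. This resolves the arcs inside blocks with factor $5$.

We now merge consecutive groups of blocks along a balanced binary tree, one level per round. Consider adjacent groups $A=U\setminus U^-$ and $B=U^+\setminus U$ whose internal arcs are resolved with factor $\beta\ge5$. Write $T_{il}$ for the witness of $(i,l)$. The set $U$ is a witness for all arcs from $A$ to $B$. For $i\in B$ and $j\in A$, define
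$$I=U\cup\Big(U^+\cap\bigcap_{l\in B\setminus\{i\}:\,(i,l)\notin Z}T_{il}\Big),\qquad W=U\cap\Big(U^-\cup\bigcup_{l\in A\setminus\{j\}:\,(l,j)\notin Z}T_{lj}\Big).$$
The set $X=W\cup(I\setminus U)$ violates $(i,j)$.

Suppose a good set $T$ violates $(i,j)$. Every $l\ne i$ in $I\setminus U$ has $(i,l)\in Z$, so $I\setminus U\subseteq T$. Every $l\in T\cap A$ has $(l,j)\notin Z$, so $T\cap U\subseteq W$. Consequently $X=(T\cup W)\cap I$. This expression involves at most five good sets and $n$ witnesses. So $X$ is proper and has gap at most $(n+1)\beta\gamma$.

Accordingly, we take $X$ as a witness if it is proper and $g(X)\le g(U_1)+(n+1)\beta\gamma$. Otherwise we put $(i,j)$ in $Z$. This resolves the arc with factor $(n+2)\beta$. There are at most $\lceil\log_2(n+2)\rceil$ levels, so the final factor is at most $\alpha$. □

## 3.3 The polytope of a list

The state of our algorithm is a list $E$ of arcs on $\bar N$. Define
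$$K(E)=\{x\in[0,1]^N:\ x_i\le x_j+\theta\ \text{ for all }(i,j)\in E\},\qquad\Phi(E)=-\ln\operatorname{vol}K(E).$$
A list is *valid* if its arcs are valid for $f$. In that case $K(E)$ contains the corner cube of side $\theta$ at any minimizer, so
$$0\le\Phi(E)\le n\ln(1/\theta)=O(nL).\tag{6}$$

An arc is *open* at $E$ if appending it removes at least a tenth of the volume of $K(E)$. Otherwise it is *settled*. An *extension* of $E$ is obtained by appending arcs one at a time, each open when it is appended. Each such arc raises $\Phi$ by more than $1/10$. Let $\lambda(E)$ be the largest strength, for $f$, of an open arc. It is well defined and finite, because $(\top,\bot)$ is open and arcs into $\top$ or out of $\bot$ are settled.

Let $E$ be valid. Its *components* are the strongly connected components of the digraph formed by $E$ together with all arcs into $\top$ and out of $\bot$. A set violating no arc of $E$ is a union of components. In particular, every minimizer is one. On $K(E)$, coordinates in the same component differ by at most $n\theta$. Choose one representative from each component, with $\top$ and $\bot$ representing their own.

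For a point of $K(E)^m$, let $\bar x$ be the average of its $m$ entries, and let $y$ be the restriction of $\bar x$ to the representatives. Sort $y$ in decreasing order, with $\top$ first and $\bot$ last. Call a difference between consecutive values *narrow* if it is at most $1/\alpha$.

**Lemma 8.** *There is $m=\Theta(L)$ such that, for every valid $E$ and a uniform point of $K(E)^m$, the following hold.*

*(a) Each settled arc $(i,j)$ has $\Pr[\bar x_i>\bar x_j+\theta]\le\theta$.*

*(b) For $k\ge1$, the probability of at least $k$ narrow differences is at most $\alpha^{-k/2}$.*

*Proof.* (a) Let $Y=x_i-x_j-\theta$ for uniform $x\in K(E)$, so that $\Pr[Y>0]<1/10$. The claim is trivial if $Y$ is constant. Otherwise Fact 3 gives $\mathbb EY\le-(1/e-1/10)\sigma\le-\sigma/4$. By the tail bound in Fact 3 and Bernstein's inequality, an average of $m$ independent copies is positive with probability $e^{-\Omega(m)}$. Choose $m$ accordingly.

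(b) Any $k$ narrow differences form disjoint paths on the representatives, and no path contains both $\top$ and $\bot$. Fix one of the at most $(n+2)^{2k}$ such systems of paths. Let $A\subseteq K(E)^m$ be the set on which the endpoints of each of its edges are within $1/\alpha$. Root each path, at $\top$ or $\bot$ if present. There are $k$ non-roots.

Order the components topologically and give them equally spaced values between $0$ and $1$. This gives a point $c\in K(E)$. For $z\in[0,1/(n+1)]^k$, raising the non-root components by $z$ gives a point $c^z\in K(E)$. With $D=nm$, put
$$A_z=(1-1/D)A+(1/D)(c^z,\dots,c^z)\subseteq K(E)^m.$$
Then $\operatorname{vol}A_z\ge\operatorname{vol}(A)/4$.

On $A_z$, the difference between a non-root $l$ and its root is within $n/\alpha$ of $(c_l-c_{\rm root}+z_l)/D$. So the sets $A_z$ are disjoint when $z$ ranges over a grid of spacing $3nD/\alpha$. Hence $A$ has probability at most $4(3n(n+1)D/\alpha)^k$. Summing over the systems of paths gives $(\mathrm{poly}(n)/\alpha)^k\le\alpha^{-k/2}$. □

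## 3.4 One phase

Given a valid list $E$, let $g$ be the restriction of $f$ to unions of components. Its ground set $V$ consists of the components other than those of $\top$ and $\bot$, and $g^*=f^*$. A phase has four steps.

**Step 1: measure the scale.** By Lemma 8, some point of $K(E)^m$ has no narrow difference and satisfies $\bar x_i\le\bar x_j+\theta$ for all settled arcs. Fix such a point as a function of $E$. Sorting its vector $y$ gives a chain for $g$ with singleton blocks.

Since $1/\alpha-2n\theta>\theta$, the sets of this chain violate only open arcs. By Lemma 5, their gaps are at most $n^2\lambda(E)$. Query them and compute the number $\Gamma$ of Lemma 6. Call it $\gamma=\gamma(E)$. Then
$$\gamma(E)\le(n+2)n^2\lambda(E)\le\sqrt\alpha\,\lambda(E).\tag{7}$$
If $\gamma=0$, the chain consists of minimizers and the whole algorithm stops.

**Step 2: remove the large values.** Apply Lemma 7 to this chain to obtain $Z$. The sets violating no arc of $Z$ form a lattice $\mathcal L$. It contains every set of gap at most $\gamma$, including $V$. By Lemma 5, its members have gap at most $M=n^2\alpha\gamma$. Let $\operatorname{cl}S$ be the smallest member of $\mathcal L$ containing $S$, and define
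$$h(S)=g(\operatorname{cl}S)+2M\big(|\operatorname{cl}S|-|S|\big).$$

On $\mathcal L$, the function $g(S)+2M|S|$ is monotone and submodular. Also $\operatorname{cl}(S\cup T)=\operatorname{cl}S\cup\operatorname{cl}T$ and $\operatorname{cl}(S\cap T)\subseteq\operatorname{cl}S\cap\operatorname{cl}T$. Hence $h$ is submodular.

The function $h$ equals $g$ on $\mathcal L$ and is at least $g^*+2M$ elsewhere. So $h^*=g^*$, the two functions have the same sets of gap at most $\gamma$, and they agree on those sets. The values of $h$ lie in a known interval of length $H=\alpha^2\gamma$, and each costs one query to $f$.

**Step 3: find a better chain.** For each $d\in\{1,2,4,\dots\}$ up to $2n\ln(1/\theta)$, make the following *attempt*. All attempts run in parallel.

1. Apply Lemma 3 to the function $\hat h(y)$ on $K(E)^m$, with $b=md$. The candidate bodies are the $K(E^*)^m$ for extensions $E^*$ with $\Phi(E^*)\le\Phi(E)+d$. They have relative volume at least $e^{-b}$, and there are at most $(n+2)^{20d}\le e^b$ of them. Also $b\le\mathrm{poly}(n)\le\delta^{-1/4}$.
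2. Sort the resulting $y$, and form a chain by cutting at every difference that is not narrow.
3. Use Corollary 4 to minimize $h$ on each interval of this chain. At the same time, for each arc inside a block, minimize $h$ over the sets of that interval violating the arc, if any exist. The accuracy is $\sqrt\delta H=\gamma/\alpha^4$.
4. Compute $\Gamma$ for $h$ from the approximate minima, and *accept* if the result is at most $\gamma/(2\alpha^2)$.

Continue with the first attempt that accepts, and cancel the others.

**Step 4: extend the list.** Apply Lemma 7 to $h$ and the accepted chain, with $\gamma/\alpha^2$ in place of $\gamma$, to obtain $Z'$. Call an arc on $\bar N$ *certified* if its ends lie in one component, or if their components form an arc of $Z'$. Append open certified arcs to the list until none is open. Return the resulting list $E'$.

To bound the duration of a phase, define
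$$d(E)=\min\{\Phi(E^*)-\Phi(E):\ E^*\text{ is a valid extension of }E,\ \lambda(E^*)\le\delta\gamma(E)\}.$$
Appending open valid arcs for as long as possible reaches $\lambda=0$. So $d(E)$ exists and is at most $n\ln(1/\theta)$.

**Lemma 9.** *Let $E$ be valid with $\gamma(E)>0$. With probability at least $1-\sqrt\delta$, the phase takes $O(L+L^2d(E)/t)$ rounds of $e^{O(t)}$ queries and returns a valid extension $E'$ with $\lambda(E')\le\gamma(E)/\alpha$.*

*Proof.* We assume that all of the polynomially many calls to Corollary 4 succeed.

**Any accepted chain gives the conclusion.** The computed $\Gamma$ is within $(n+2)\gamma/\alpha^4$ of the true one. By Lemma 6, an accepted chain therefore has gaps at most $\gamma/\alpha^2$, and Lemma 7 applies in Step 4.

The minimizers of $f$ are unions of components and minimize $h$, so certified arcs are valid. Any other arc is violated by a set of $h$-gap at most $\gamma/\alpha$, and this set has the same gap for $f$. No certified arc is open at $E'$, so $\lambda(E')\le\gamma/\alpha$.

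**One attempt accepts.** Let $E^*$ attain $d(E)$, and consider the attempt with the least $d\ge d(E)$. Take a uniform point of $K(E^*)^m$ and a uniform threshold, and let $S$ be the resulting level set of $\bar x$. By Lemma 8(a), $S$ violates no arc settled at $E^*$, except with probability $2(n+2)^2\theta$.

The arcs of $E$ are settled at $E^*$, so such an $S$ is a union of components of $E$ and corresponds to the level set of $y$. By Lemma 5, its gap is at most $n^2\delta\gamma\le\gamma$, for $f$ and hence for $h$. The average of $\hat h(y)-h^*$ over $K(E^*)^m$ is thus at most
$$n^2\delta\gamma+2(n+2)^2\theta H\le\delta H.$$

The minimum of $\hat h(y)$ on $K(E)^m$ is $h^*$. So by Lemma 3(b), except with probability $\delta$, the attempt finds $y$ with $\hat h(y)-h^*\le\gamma/\alpha^4$. Each set of its chain is the level set of $y$ for a range of thresholds longer than $1/\alpha$, and so has gap at most $\gamma/\alpha^3$. By Lemma 6, the attempt accepts.

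**That attempt is fast.** By Lemmas 3(a) and 8(b), its vector $y$ has at least $k$ narrow differences with probability at most $e^{b+3t}\alpha^{-k/2}$. This is at most $\delta$ for some $k=O((b+t)/L)$. Outside this event, every block has at most $k$ elements. Then both Lemma 3 and the calls to Corollary 4 take $O(L(1+b/t))$ rounds. Since $b=O(L(1+d(E)))$ and $t=\Omega(L)$, this is $O(L+L^2d(E)/t)$.

The other steps take $O(\log n)$ rounds. The total failure probability is at most $\mathrm{poly}(n)\,\delta\le\sqrt\delta$. □

## 3.5 Proof of the main result

**Theorem 3.** *For $n^{10}\le Q\le2^n$, any submodular function $f:2^N\to\mathbb R$ can be minimized exactly, with high probability, in $O(n\log^6n/\log Q)$ rounds of $Q$ queries.*

*Proof.* Let $t=c\ln Q$ for a small constant $c>0$. If $t<3\ln(1/\delta)$, then $\log Q=O(\log^2n)$, and Theorem 2(b) with $R=n$ suffices. So assume $t\ge3\ln(1/\delta)$.

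**Phases in sequence.** Start from the empty list $E_0$, and let $E_{i+1}$ be the output of the phase on $E_i$. As long as the phases succeed, Lemma 9 and (7) give
$$\lambda(E_{i+1})\le\gamma(E_i)/\alpha\le\lambda(E_i)/\sqrt\alpha.\tag{8}$$
A phase that does not stop has $\lambda(E_i)>0$, so by (8) it appends at least one arc. By (6), only $O(nL)$ arcs are ever appended. Hence, with high probability, all phases succeed and the last one finds a minimizer.

If $E_{i+23}$ exists, then (8) gives $\lambda(E_{i+23})\le\alpha^{-12}\gamma(E_i)=\delta\gamma(E_i)$. It is a valid extension of $E_i$, so
$$d(E_i)\le\Phi(E_{i+23})-\Phi(E_i).$$
Sum these inequalities, and use $d(E_i)\le n\ln(1/\theta)$ for the last $23$ lists. By (6),
$$\sum_id(E_i)=O(nL).\tag{9}$$

**Phases in parallel.** Let $w=\lceil t/\ln n\rceil$. A *batch* starts from the current list $E$. It launches an independent copy of the phase on every list obtained by appending fewer than $w$ arcs to $E$. There are at most $(n+2)^{2w}=e^{O(t)}$ copies. A copy on an invalid list simply halts if a step is undefined or exceeds the query budget of a phase. For small enough $c$, each round has at most $Q$ queries.

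We read the output of the copy on $E$, then the output of the copy on that list, and so on. The batch ends when this yields a minimizer or a list at least $w$ arcs longer than $E$. All other copies are then cancelled. No copy is read twice, so the lists we read have the same distribution as $E_0,E_1,\dots$ above.

There are $O(1+nL/w)$ batches. Each lasts as long as the slowest copy that is read. By Lemma 9 and (9), the total number of rounds is
$$O\Big(L\Big(1+\frac{nL}{w}\Big)+\frac{L^2}{t}\sum_id(E_i)\Big)=O\Big(\frac{nL^3}{t}\Big)=O\Big(\frac{n\log^6n}{\log Q}\Big),$$
where we used $t\le n$. We stop the algorithm if it exceeds this bound. □

*Proof of Theorem 1.* The upper bounds are Theorems 2 and 3, and the lower bound is Lemma 2. □
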